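# Sharp Limits to Relaxing Convexity for the Fuzzy Core of an Exchange Economy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Liu and Cui (2026) obtain nonempty fuzzy and TU-fuzzy cores from local stability together with quasi-concavity and concavity, respectively. They ask whether concavity is needed, and they state that both convexity assumptions can be dropped for two agents. We refute the two-agent statements and determine exactly what is lost when convexity holds only up to an additive error $\varepsilon$. For $n$ agents with continuous, increasing, $\varepsilon$-quasi-concave utilities on $\mathbb R^\ell_+$, there is an allocation at which no fuzzy coalition can give every member a gain above $\varepsilon\lceil\log_2\min\{n,\ell\}\rceil$. No smaller bound holds, even if all utilities but one are concave and coalitions have at most two members. For $\varepsilon$-concave utilities, we find the exact transferable-utility threshold for all $n$ and $\ell$. It equals $\varepsilon(d+1-2^d/n)$, with $d=\lceil\log_2 n\rceil$, whenever $\ell\ge n(n-1)$. Finally, an agent with a bounded upper semi-continuous utility on a compact convex set has a nonempty TU-fuzzy core with every single partner having a continuous concave utility on a compact convex set if and only if his own utility is concave.

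*Keywords:* Fuzzy core, TU-fuzzy core, exchange economy, approximate concavity, lower bound, maximal domain

## 1 Introduction

In the fuzzy core of Aubin (1979), the members of a blocking coalition may participate at different rates. Every Walrasian allocation survives such objections, and under the usual convexity assumptions no other allocation does. Without convexity, the fuzzy core can be larger than the Walrasian set, so the failure of equilibrium does not by itself make the fuzzy core empty.

The main existence theorems assume convex preferences. These include the results of Florenzano (2003), Predtetchinski (2005), Allouch and Predtetchinski (2008) and, for upper semi-continuous utilities, Liu (2022). Song et al. (2026) replaced semi-continuity by local stability conditions and also treated a transferable-utility (TU) version of the fuzzy core. Their two theorems require quasi-concavity and concavity, respectively. Their Corollaries 3.2 and 3.3 assert that neither is required for two agents, and they raise the question of whether concavity is necessary.

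For nonconvex economies, approximate cores and equilibria go back to Shapley and Shubik (1966) and Starr (1969). Two-agent economies without equilibrium are analyzed by Le Van and Pham (2025). With transferable utility, the relevant error is a duality gap. It was bounded by Aubin and Ekeland (1976), and more finely by Bi and Tang (2020). Hatfield and Kominers (2015) showed that concavity is a maximal domain for competitive equilibrium in a quasilinear matching model. These results give no lower bound for the fuzzy core.

We measure nonconvexity as in Hyers and Ulam (1952), by the utility lost when two bundles are mixed. Cholewa (1984) showed that the loss from mixing many points grows logarithmically, Nikodem (1988) treated the quasi-convex case, and Dilworth et al. (2002) found the best constants in the convex case. Combining these constants with the estimate of Bi and Tang gives a bound that, for fixed $n$, diverges with the number of commodities.

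This paper finds the exact thresholds for both fuzzy cores, and they stay bounded as the number of commodities grows. The upper bounds (Theorems 3.1 and 3.4) combine the tools above with a feature of the independent-$\pi$-balanced families of Song et al.: at most $n$ threats ever need to be mixed. The main contribution is the pair of matching constructions (Theorems 3.2 and 3.5), which use continuous, strictly increasing utilities and interior endowments.

We then ask which individual agents are compatible with a nonempty exact core. For the fuzzy core, we consider agents of the kind just described whose utility is quasi-concave along rays from the endowment. The exact condition is that their cones of improving net trades be convex (Theorem 3.3). For the TU-fuzzy core, among bounded upper semi-continuous utilities on compact convex sets, the exact condition is concavity (Theorem 3.6). In both cases, one concave partner suffices to expose any violation.

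Section 2 gives the definitions, a two-agent counterexample and three lemmas. Section 3 treats the fuzzy core and then the TU-fuzzy core. Section 4 concludes.

## 2 Approximate fuzzy cores and approximate concavity

### 2.1 Approximate fuzzy cores of exchange economies

Let $N=\{1,\dots,n\}$, and let $L$ be a real Hausdorff topological vector space. An agent is a triple $(X,w,u)$ with $X\subseteq L$ and $u:X\to\mathbb R$. Every economy $\mathcal E=\{X_i,w_i,u_i\}_{i\in N}$ is assumed to satisfy:

- (A1) Each $X_i$ is closed and convex and contains $w_i$.
- (A2) The feasible set $F(\mathcal E)=\{x\in\prod_iX_i:\sum_ix_i=\sum_iw_i\}$ is compact.

An agent is *classical* if $X=\mathbb R^\ell_+$, $w\gg0$, and $u$ is continuous and strictly increasing in every coordinate. An economy of classical agents satisfies (A1) and (A2) and is also called classical.

We write $f_i(z)=u_i(w_i+z)$ for the utility of a net trade. The unit simplex of $\mathbb R^k$ is $\Delta_k$, the unit vectors are $e_r$, and $\mathbf 1$ is the vector of ones.

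A *threat* is a pair $(\pi,y)\in\Delta_n\times\prod_iX_i$ with $\sum_i\pi_i(y_i-w_i)=0$. Its *carrier* is $\{i:\pi_i>0\}$. The threats $(e_i,w)$ are the *singleton threats*.

**Definition 2.1.** Let $\delta\ge0$.

(i) A threat $(\pi,y)$ *$\delta$-blocks* $x$ if $u_i(y_i)>u_i(x_i)+\delta$ for every $i$ in its carrier. The *$\delta$-fuzzy core* $C_\delta(\mathcal E)$ is the set of $x\in F(\mathcal E)$ that no threat $\delta$-blocks.

(ii) The *$\delta$-TU-fuzzy core* $C^T_\delta(\mathcal E)$ is the set of $(x,a)\in F(\mathcal E)\times\mathbb R^n$ such that $\sum_ia_i=\sum_iu_i(x_i)$ and
$$\sum_i\pi_iu_i(y_i)\le\pi\cdot a+\delta\quad\text{for every threat }(\pi,y).$$

For $\delta=0$, these are the fuzzy core and the TU-fuzzy core of Song et al. (2026), and we simply say that a threat *blocks*.

**Definition 2.2.** The economy is *locally $\delta$-stable* if each $x\in F(\mathcal E)\setminus C_\delta(\mathcal E)$ has a neighborhood $O$ in $F(\mathcal E)$ and a finite set of threats such that every point of $O\setminus C_\delta(\mathcal E)$ is $\delta$-blocked by one of them.

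The local fuzzy-coalition stability of Song et al. is the case $\delta=0$ with one threat for each carrier. If the utilities are upper semi-continuous, a threat that $\delta$-blocks $x$ also $\delta$-blocks all nearby allocations, so both conditions hold.

Their local TU-fuzzy-coalition stability is the analogous requirement for pairs $(x,a)$ and bounded utilities. It is imposed on the closure $\mathcal X^c$ of the set of pairs with $x\in F(\mathcal E)$, $\sum_ia_i=\sum_iu_i(x_i)$ and $a_i\ge\inf u_i$.

**Proposition 2.1.** *If the utilities are bounded and upper semi-continuous and $C_0^T(\mathcal E)=\emptyset$, then $\mathcal E$ is locally TU-fuzzy-coalition stable.*

*Proof.* Let $x^*$ maximize total utility on $F(\mathcal E)$, with value $W$. If $(x,a)\in\mathcal X^c$, then $\sum_ia_i\le W$. Choose $a'\ge a$ with $\sum_ia'_i=W$. Some threat blocks $(x^*,a')$. Its value $\sum_i\pi_iu_i(y_i)$ exceeds $\pi\cdot a$, so it blocks every pair near $(x,a)$. ∎

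**Example 2.1.** Let $L=\mathbb R$, $n=2$, and
$$X_1=[0,2],\quad w_1=0,\quad u_1(x)=x(2x-3);\qquad X_2=[0,1],\quad w_2=1,\quad u_2(x)=\tfrac12(1-x).$$
The feasible allocations are $(t,1-t)$ with $0\le t\le1$. If $t>0$, agent 1 blocks alone. If $t=0$, the threat $\pi=(\frac13,\frac23)$, $y=(2,0)$ blocks. Hence $C_0(\mathcal E)=\emptyset$.

Total utility is $t(2t-\frac52)\le0$. The singleton threats therefore force $a=(0,0)$ in the TU-fuzzy core, and the same threat blocks this vector. Hence $C_0^T(\mathcal E)=\emptyset$. Both local stability conditions hold, by continuity and Proposition 2.1.

**Remark 2.1.** The example refutes Corollaries 3.2 and 3.3 of Song et al. (2026). In their proofs, the payoff set $V(N)$ is generated by feasible mixtures and need not contain the payoff of a threat with carrier $N$. The final contradiction is therefore unavailable for that carrier. The statements of their two main theorems are correct; see Theorem 3.1(b) with $\varepsilon=0$ and Remark 3.1.

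### 2.2 Approximate concavity and balanced weights

**Definition 2.3.** Let $\varepsilon\ge0$. A function $u$ on a convex set is *$\varepsilon$-quasi-concave* if
$$u(tx+(1-t)y)\ge\min\{u(x),u(y)\}-\varepsilon$$
for all $x,y$ and $t\in[0,1]$. It is *$\varepsilon$-concave* if this holds with $tu(x)+(1-t)u(y)$ in place of the minimum.

For integers $k\ge1$, put
$$d(k)=\lceil\log_2k\rceil,\qquad h(k)=d(k)+1-2^{d(k)}/k .$$
Both sequences are nondecreasing, and $d(k)-1<h(k)\le d(k)$. The number $h(k)$ is the best Hyers–Ulam constant in dimension $k-1$ (Dilworth et al., 2002). The next lemma is known from the work cited in the introduction, and we include its short proof.

**Lemma 2.1.** *Let $x=\sum_{r=1}^kt_rx_r$ with $t\in\Delta_k$. If $u$ is $\varepsilon$-quasi-concave, then $u(x)\ge\min_ru(x_r)-\varepsilon d(k)$. If $u$ is $\varepsilon$-concave, then $u(x)\ge\sum_rt_ru(x_r)-\varepsilon h(k)$.*

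*Proof.* We may assume $t\gg0$. Let $d=d(k)$, and take a binary tree with $2^d-k$ leaves at depth $d-1$ and $2k-2^d$ leaves at depth $d$. Place the points at the leaves, with the largest weights at the shallower leaves, and form $x$ by mixing two points at each internal node.

In the first case, each level costs at most $\varepsilon$. In the second case, the total cost is at most $\varepsilon\sum_rt_r\operatorname{depth}(r)$. This weighted mean depth is at most the unweighted mean depth, which is $h(k)$. ∎

The lower bounds use a truncated form of the vectors that define the extremal function of Dilworth et al. (2002).

**Lemma 2.2.** *For each $k\ge1$ there is a set $\mathcal K_k\subseteq\{0,1,\dots,d(k)+1\}^k$ with the following properties.*

*(i) For each $r$, some $\kappa\in\mathcal K_k$ has $\kappa_r=0$.*

*(ii) For $\kappa,\kappa'\in\mathcal K_k$, some $\kappa''\in\mathcal K_k$ satisfies $\kappa''_r\le1+\min\{\kappa_r,\kappa'_r\}$ for all $r$.*

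*(iii) Every $\kappa\in\mathcal K_k$ satisfies $\frac1k\sum_r\kappa_r\ge h(k)$, and hence $\max_r\kappa_r\ge d(k)$.*

*Proof.* Let $d=d(k)$. Take all vectors $\kappa_r=\min\{\nu_r,d+1\}$, where $\nu\in\{0,1,\dots,\infty\}^k$ satisfies Kraft's inequality $\sum_r2^{-\nu_r}\le1$.

For (i), take $\nu_r=0$ and all other entries infinite. For (ii), the vector $\nu''_r=1+\min\{\nu_r,\nu'_r\}$ again satisfies Kraft's inequality. For (iii), since $2^j\ge1+j$ for every integer $j$, we have $\kappa_r\ge d+1-2^{d-\nu_r}$. Summing over $r$ gives the claim. ∎

We also use the lemma of Scarf (1967), in the form given by Nguyen and Vohra (2018).

**Lemma 2.3.** *Let $Q$ be a nonnegative matrix without zero rows or columns, and let each row have a linear order on the columns. The polytope $\{\lambda\ge0:Q\lambda\le\mathbf 1\}$ has a vertex $\lambda$ with the following property. For every column $s$, there is a row $i$ with $Q_{is}>0$ and $(Q\lambda)_i=1$ that ranks every column $s'$ with $Q_{is'}\lambda_{s'}>0$ at least as high as $s$.*

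## 3 Sharp conditions for non-emptiness of (TU) fuzzy cores

### 3.1 The fuzzy core

We begin with the upper bound.

**Theorem 3.1.** *Let every $u_i$ be $\varepsilon$-quasi-concave. Put $k=n$, or $k=\min\{n,\ell\}$ if every $u_i$ is nondecreasing on $X_i=\mathbb R^\ell_+$. Let $\delta_0=\varepsilon\lceil\log_2k\rceil$.*

*(a) If the utilities are bounded above on $F(\mathcal E)$, then $C_\delta(\mathcal E)\ne\emptyset$ for every $\delta>\delta_0$.*

*(b) If $\mathcal E$ is locally $\delta_0$-stable, in particular if the utilities are upper semi-continuous, then $C_{\delta_0}(\mathcal E)\neq\emptyset$.*

*Proof.* Take a finite set of threats $(\pi^s,y^s)$ that includes the singleton threats. We claim that some feasible allocation is $\delta_0$-blocked by none of them.

Apply Lemma 2.3 with $Q_{is}=\pi^s_i$, where row $i$ ranks the threats by $u_i(y^s_i)$ and breaks ties arbitrarily. Put
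$$x_i=\sum_s\lambda_s\pi_i^sy_i^s+\big(1-(Q\lambda)_i\big)w_i .$$
Then $x\in F(\mathcal E)$. Let $P_i$ be the set of bundles with positive weight in this expression. At a vertex, the number of positive $\lambda_s$ is at most the number of tight rows. Thus $|P_i|\le n$, whether or not row $i$ is tight.

In the monotone case, move from $x_i$ in the direction $-\mathbf 1$ as far as possible within $\operatorname{co}P_i$. The point reached has utility at most $u_i(x_i)$. It lies in a face of dimension at most $\ell-1$, so it is a mixture of at most $\ell$ points of $P_i$. In either case, Lemma 2.1 gives
$$u_i(x_i)\ge\min_{P_i}u_i-\delta_0 .$$
For each threat $s$, the row $i$ supplied by Lemma 2.3 lies in its carrier and satisfies $\min_{P_i}u_i\ge u_i(y_i^s)$. This proves the claim.

(a) Let $V$ be the closure of the set of feasible utility vectors $v$ with $v_i\ge u_i(w_i)-\delta_0$ for all $i$. It is compact. To each threat $(\pi,y)$ associate the closed set of $v\in V$ such that $u_i(y_i)\le v_i+\delta_0$ for some $i$ in the carrier. By the claim, these sets have the finite intersection property, so they share a point $v^*$. Some feasible $x$ satisfies $u_i(x_i)\ge v_i^*-(\delta-\delta_0)$ for all $i$, and this $x$ lies in $C_\delta(\mathcal E)$.

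(b) If $C_{\delta_0}(\mathcal E)$ were empty, local stability and (A2) would give finitely many threats that together $\delta_0$-block every feasible allocation. This contradicts the claim. ∎

The next theorem shows that the constant is exact, including the rounding. In the construction, one buyer would like either to buy a large quantity of a single good or not to trade. The market forces him to mix these $k$ options, and some option must then lie at depth at least $d(k)$ in the mixing tree. An exponential cost of depth, as in the coding problem of Campbell (1965), makes this option decisive even when its weight is small.

**Theorem 3.2.** *Let $n,\ell\ge2$, $\varepsilon>0$ and $0\le\delta<\varepsilon\lceil\log_2\min\{n,\ell\}\rceil$. There is a classical economy with $n$ agents and $\ell$ commodities in which $u_1,\dots,u_{n-1}$ are concave, $u_n$ is $\varepsilon$-quasi-concave, and every feasible allocation is $\delta$-blocked by a threat whose carrier has at most two members.*

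*Proof.* By scaling the utilities, assume $\varepsilon=1$. Let $k=\min\{n,\ell\}$ and $d=d(k)$. Define $B>1$, $R$ and an increasing homeomorphism $\psi$ of $\mathbb R$ by
$$B^{d-\delta}=2n,\qquad R=nB^d,\qquad \psi(c)=\begin{cases}B^c-1,&c\ge0,\\ c/(2Rd),&c\le0.\end{cases}$$

*Step 1: the utilities.* For a net trade $\zeta\in\mathbb R^\ell$, let $z=(\zeta_1,\dots,\zeta_{k-1})$ and $m=5\sum_j\zeta_j$. The linear map $\zeta\mapsto(z,m)$ is onto $\mathbb R^{k-1}\times\mathbb R$. All utilities will depend only on $(z,m)$. We describe threats in these coordinates, using a fixed linear right inverse.

Let $b_j=e_j$ for $j<k$, and $b_j=0$ for $k\le j<n$. Agent $j<n$ has the concave utility
$$f_j(z,m)=2Rd\,\big(m-4\|z+b_j\|_1\big).$$
For agent $n$, define the expenditure function
$$E(z,c)=\min_{q\in\Delta_k,\ \kappa\in\mathcal K_k}\Big\{\sum_{r=1}^kq_r\psi(c+\kappa_r)+4\sum_{r<k}|z_r-Rq_r|\Big\}.\tag{3.1}$$
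It is continuous and $4$-Lipschitz in $z$ for $\|\cdot\|_1$. In $c$, it increases strictly from $-\infty$ to $\infty$. Let $f_n(z,m)$ be the unique $c$ with $E(z,c)=m$.

All these utilities are continuous. Since $5>4$, they are strictly increasing in each coordinate of $\zeta$.

Let $(q,\kappa)$ and $(q',\kappa')$ attain $E(z,c)$ and $E(z',c)$. Inserting $tq+(1-t)q'$ and the vector $\kappa''$ of Lemma 2.2(ii) into (3.1) gives
$$E(tz+(1-t)z',c-1)\le tE(z,c)+(1-t)E(z',c).$$
Since $f_n(z,m)\ge c$ is equivalent to $m\ge E(z,c)$, the function $f_n$ is $1$-quasi-concave. Lemma 2.2(i) also gives
$$f_n(0,0)\ge0,\qquad f_n(Re_j,t)\ge\psi^{-1}(t)\quad(j<k).\tag{3.2}$$

*Step 2: the threats.* For $j<k$ and $t\in[0,4R]$, let $T(j,t)$ be the threat with $\pi_n=1/(R+1)$ and $\pi_j=R/(R+1)$ that gives agent $n$ the net trade $(Re_j,t)$ and agent $j$ the net trade $(-e_j,-t/R)$. Agent $j$ then has utility $-2dt$.

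These net trades form a bounded set. Choose endowments $w_i\gg0$ so large that all the resulting bundles lie in $\mathbb R^\ell_+$.

Suppose that a feasible allocation, with net trades $(z^i,m^i)$, is $\delta$-blocked neither by a singleton threat nor by any $T(j,t)$. Put
$$c=f_n(z^n,m^n),\qquad\theta=\psi(c+\delta),\qquad a_j=\frac{f_j(z^j,m^j)+d}{2Rd}\quad(j<n).$$
Since $\delta<d$, the singleton threats give $a_j\ge-4$ for $j<k$ and $a_j\ge0$ for $k\le j<n$. They also give $c\ge-\delta$. Consequently,
$$\theta\ge0,\qquad\theta+1=B^{c+\delta},\qquad\psi(c)>-\frac1{2R}.$$

Suppose $j<k$ and $a_j<-\theta/R$. Then $t=-Ra_j$ lies in $(\theta,4R]$. By (3.2), the threat $T(j,t)$ gives agent $n$ more than $c+\delta$, and it gives agent $j$ a gain of $d>\delta$. This is excluded. Hence $a_j\ge-\theta/R$ for all $j<n$.

*Step 3: the contradiction.* Let $(q,\kappa)$ attain $m^n=E(z^n,c)$. For $j<n$ we have
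$$m^j=a_j-\frac1{2R}+4\|z^j+b_j\|_1 .$$
Sum these identities, and use $\sum_im^i=0$, $\sum_iz^i=0$, $\sum_jb_j=\mathbf 1$ and the triangle inequality. We obtain
$$\sum_{r=1}^kq_r\psi(c+\kappa_r)+4\sum_{r<k}|Rq_r-1|\le\frac{(n-1)(\theta+\frac12)}{R}.\tag{3.3}$$

First suppose that $q_r\ge1/(2R)$ for all $r$. By Lemma 2.2(iii), some $\kappa_r\ge d$. Moreover, $\psi(c+d)=2n(\theta+1)-1>0$. The left side of (3.3) is therefore at least
$$\frac{2n(\theta+1)-1}{2R}-\frac1{2R}=\frac{n\theta+n-1}{R},$$
which exceeds the right side.

Now suppose that $q_r<1/(2R)$ for some $r$. If $r<k$, then $|Rq_r-1|>\frac12$. If $r=k$, then $\sum_{j<k}(Rq_j-1)>R-\frac12-(k-1)\ge\frac12$. In both cases, the left side of (3.3) exceeds $\psi(c)+2$. The right side is less than
$$\frac{n(\theta+1)}R=B^{c+\delta-d}<B^c<\psi(c)+2 .$$
This is again a contradiction. ∎

The number $\varepsilon$ depends on the utility scale, whereas the exact fuzzy core depends only on preferences. We next give an ordinal counterpart of the two theorems.

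**Definition 3.1.** For a classical agent, let $Z=\{z:z\ge-w\}$ and $f(z)=u(w+z)$. His *radial utility* is
$$U(z)=\sup\{f(tz):t\ge0,\ tz\in Z\}\in(-\infty,\infty],\qquad z\in\mathbb R^\ell .$$

For $c\ge f(0)$, the set $\{U>c\}$ consists of the positive multiples of the net trades with utility above $c$. Thus $U$ is quasi-concave exactly when all these cones are convex. This holds whenever $u$ is quasi-concave.

The function $U$ is nondecreasing and invariant under positive scaling of $z$. It is lower semi-continuous because $0\in\operatorname{int}Z$. At vectors with a negative coordinate, the supremum is attained and $U$ is continuous, by Berge's maximum theorem.

**Theorem 3.3.**

*(a) If the radial utility of a classical agent is not quasi-concave, then there is a classical partner with a concave utility such that their two-agent economy has an empty fuzzy core.*

*(b) In a classical economy, suppose that every radial utility is quasi-concave and that each $u_i$ is quasi-concave along every ray from $w_i$. Then the fuzzy core is nonempty.*

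*Proof.* (a) Throughout this part, $\|\cdot\|$ is the maximum norm.

*Step 1: two directions.* Choose $v\in[a,b']$ and $c$ with $U(v)<c<\min\{U(a),U(b')\}$. The vector $v$ is not strictly positive, since otherwise $U(v)=\sup f$. After subtracting a small multiple of $\mathbf 1$ from all three vectors, we may assume that $v_j<0$ for some $j$.

One endpoint, say $b'$, also has a negative $j$-th coordinate, so $U$ is continuous on $[v,b']$. Let $b$ be the point of this segment nearest to $v$ with $U(b)=c$. Then $U<c$ on $[v,b)$. After rescaling $a$ and $b$ by positive factors, we have $a\in\operatorname{int}Z$, $b\in Z$, $b_j<0$ and, for some $\rho_0>0$,
$$f(a)>c=f(b)=U(b)>f(0),\qquad U(b+\rho a)<c\quad(0<\rho\le\rho_0).\tag{3.4}$$

*Step 2: the parameters.* Put $M=(2\|a\|+w_j)\max\{1,1/|b_j|\}$, where $w_j$ is the $j$-th coordinate of the agent's endowment. Fix $\eta>0$ with $a-\eta\mathbf 1\in Z$ and $f(a-\eta\mathbf 1)>c$. For all sufficiently small $\alpha\in(0,1]$, the following hold:

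1. $f(z)<f(a-\eta\mathbf 1)$ whenever $z\in Z$ and $z\le sb+2\alpha\|a\|\mathbf 1$ for some $s\in[0,M]$.
2. $f<c$ on the compact set $G=Z\cap\{\alpha'a+sb:\alpha/2\le\alpha'\le\alpha,\ 0\le s\le M\}$.

The first property follows by compactness, since $z\in Z$ and $z\le sb$ imply $f(z)\le U(b)=c$. For the second, use (3.4) when $s\ge\alpha/\rho_0$. The remaining points have norm $O(\alpha)$, and $f(0)<c$.

Fix such an $\alpha$. Since $f(b)=c$, there are $t,\eta'>0$ such that $t(b-\eta'\mathbf 1)$ lies in $Z$ and has utility above $\max_Gf$. Choose $\Lambda\ge2M$ with $\Lambda\eta'>M$.

*Step 3: the partner.* Define the continuous, concave, nonincreasing function
$$g(z)=\max\{\beta:z+\beta\mathbf 1\le y\text{ for some }y\in[\alpha a,\Lambda b]\}.$$
The partner's utility from giving up the vector $z$ is $g(z)$. Consider two threats.

- In the first, $\pi$ is proportional to $(\alpha,1)$. The agent receives $a-\eta\mathbf 1$ and the partner gives up $\alpha(a-\eta\mathbf 1)$. The partner's utility is at least $\alpha\eta>0$.
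- In the second, $\pi$ is proportional to $(\Lambda,t)$. The agent receives $t(b-\eta'\mathbf 1)$ and the partner gives up $\Lambda(b-\eta'\mathbf 1)$. The partner's utility is at least $\Lambda\eta'>M$.

Give the partner a strictly positive endowment large enough for both threats.

Let $z$ be the agent's net trade in a feasible allocation that the partner does not block alone. Then $\beta=g(z)\ge g(0)\ge-\alpha\|a\|$. For some $s\in[0,\Lambda]$,
$$z+\beta\mathbf 1\le y=(1-s/\Lambda)\alpha a+sb .$$
The $j$-th coordinate gives $\beta+s|b_j|\le\|a\|+w_j$. Hence $\beta\le M$ and $s\le M$.

If $\beta\le0$, then $z\le sb+2\alpha\|a\|\mathbf 1$, and the first threat blocks by property 1. If $\beta>0$, then $z\le y$ and $y\in G$, so the second threat blocks.

Thus three threats together block every feasible allocation. By continuity and compactness, they do so with a uniform margin. Adding a small positive multiple of $\mathbf 1\cdot x$ to the partner's utility makes him classical and leaves the fuzzy core empty.

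(b) We construct a Walrasian equilibrium, following the use of nonconvex-valued fixed point theorems in Debreu (1952). "Acyclic" refers to Čech homology with rational coefficients. We use three standard facts about compact metric spaces.

- A space that maps continuously onto an acyclic space with acyclic fibers is acyclic (Begle, 1950).
- Consequently, finite products of acyclic spaces are acyclic.
- An upper semi-continuous correspondence from a compact convex subset of Euclidean space to itself, with nonempty compact acyclic values, has a fixed point (Eilenberg and Montgomery, 1946).

For $p\gg0$, let $D_i(p)$ be agent $i$'s set of optimal net trades, and let $v$ be their utility. This set is compact, lies in the hyperplane $p\cdot z=0$, and meets each ray from $0$ in a convex set. If it contains $0$, it is star-shaped and hence acyclic.

Otherwise $v>f_i(0)$. The positive multiples of $D_i(p)$ then form the set $\{z:p\cdot z=0,\ U_i(z)\ge v\}$, which is convex and omits $0$. Hence $0\notin\operatorname{co}D_i(p)$, and some linear functional $\phi$ is positive on $D_i(p)$. The map $z\mapsto z/\phi(z)$ takes $D_i(p)$ onto a convex set and has convex fibers. So $D_i(p)$ is again acyclic.

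For small $\eta>0$, let $P_\eta=\{p\in\Delta_\ell:p\ge\eta\mathbf 1\}$. Apply the fixed point theorem to
$$(p,z_1,\dots,z_n)\mapsto\operatorname*{argmax}_{p'\in P_\eta}\Big(p'\cdot\sum_iz_i\Big)\times\prod_iD_i(p)$$
on the product of $P_\eta$ with large closed balls. A fixed point satisfies $p'\cdot\sum_iz_i\le0$ for all $p'\in P_\eta$. Taking $p'=\mathbf 1/\ell$ and using $z_i\ge-w_i$ shows that the fixed points are bounded as $\eta\to0$.

A limit point $(p,z)$ satisfies $\sum_iz_i\le0$ and $p\cdot z_i=0$. Each $z_i$ is optimal at $p$. Indeed, a better affordable trade could be moved slightly toward $-w_i$, and it would then be better and affordable along the sequence. Strict monotonicity now forces $p\gg0$, so $\sum_iz_i=0$. Every better net trade has positive value at $p$, and therefore no threat blocks. ∎

Among classical agents whose utility is quasi-concave along rays from the endowment, Theorem 3.3 identifies the largest class that contains the concave agents and guarantees a nonempty fuzzy core. This class is strictly larger than the quasi-concave class.

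**Example 3.1.** Let $\ell=2$, $w=(1,1)$, $s=z_1+z_2$, and
$$f(z)=s+\tfrac12\min\{|z_1-z_2|,1\}\,\min\{\max\{s,0\},1\}.$$
This function is strictly increasing in each coordinate and monotone along every ray. For $c\ge0$, the cone $\{U>c\}$ lies in the half-plane $s>0$ and is closed under adding positive multiples of $\mathbf 1$. Its intersection with the line $s=1$ is therefore an interval, so the cone is convex. However, $f(1,0)=f(0,1)=\frac32$ and $f(\frac12,\frac12)=1$, so $f$ is not quasi-concave.

The enlargement disappears when the endowment is allowed to vary.

**Corollary 3.1.** *A continuous, strictly increasing $u$ on $\mathbb R^\ell_+$ gives a nonempty fuzzy core at every endowment $w\gg0$ and with every concave classical partner if and only if it is quasi-concave.*

*Proof.* Sufficiency follows from Theorem 3.1(b). If $u$ is not quasi-concave, continuity gives $x,y$ and $w\in[x,y]$ with $w\gg0$ and $u(w)<\min\{u(x),u(y)\}$. Then $U(0)<\min\{U(x-w),U(y-w)\}$, and Theorem 3.3(a) applies. ∎

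### 3.2 The TU-fuzzy core

With transfers, the agents share the losses from mixing. For $\ell\in\{1,2,\dots,\infty\}$, define
$$\tau(n,\ell)=\frac1n\max\Big\{\sum_{i=1}^nh(k_i):k_i\in\{1,\dots,n\},\ \sum_{i=1}^n(k_i-1)\le\ell\Big\}.\tag{3.5}$$
For $n\ge2$, we have $\tau(n,\ell)=\ell/n$ when $\ell\le n$, and $\tau(n,\ell)=h(n)$ when $\ell\ge n(n-1)$. The constraint on the sum is the refined Shapley–Folkman count of Bi and Tang (2020). The additional cap $k_i\le n$ comes from the fuzzy core.

**Theorem 3.4.** *Let $\ell=\dim L$, which may be infinite, and let every $u_i$ be $\varepsilon$-concave. Suppose that $W=\sup_{x\in F(\mathcal E)}\sum_iu_i(x_i)$ is finite, and put $\delta_0=\varepsilon\tau(n,\ell)$. Then $C^T_\delta(\mathcal E)\ne\emptyset$ for every $\delta>\delta_0$. The same holds for $\delta=\delta_0$ if $W$ is attained, in particular if the utilities are upper semi-continuous.*

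*Proof.* Take finitely many threats $(\pi^s,y^s)$, including the singleton threats, and put $c_s=\sum_i\pi_i^su_i(y_i^s)$. The linear program
$$\max\Big\{\sum_s\lambda_sc_s:\lambda\ge0,\ \sum_s\lambda_s\pi^s=\mathbf 1\Big\}$$
has an optimal solution $\lambda$ with at most $n$ positive entries. By duality, there is $b\in\mathbb R^n$ with $\pi^s\cdot b\ge c_s$ for all $s$ and $\sum_ib_i=\sum_s\lambda_sc_s$.

Keep only the indices $s$ with $\lambda_s>0$. Maximize $\sum_{i,s}\mu_{is}u_i(y_i^s)$ subject to
$$\mu\ge0,\qquad\sum_s\mu_{is}=1\quad(i\in N),\qquad\sum_{i,s}\mu_{is}(y_i^s-w_i)=0 .$$
The choice $\mu_{is}=\lambda_s\pi_i^s$ is feasible and has value $\sum_ib_i$. An optimal vertex $\mu$ has at most $n+\ell$ positive entries. If $k_i$ of them lie in row $i$, then $(k_i)$ is admissible in (3.5). The allocation $x_i=\sum_s\mu_{is}y_i^s$ is feasible, and Lemma 2.1 gives
$$\sum_ib_i\le\sum_iu_i(x_i)+n\delta_0.\tag{3.6}$$

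Thus $b$ lies in the compact set $\{b:b_i\ge u_i(w_i),\ \sum_ib_i\le W+n\delta_0\}$. By the finite intersection property, some $b^*$ in this set satisfies $\pi\cdot b^*\ge\sum_i\pi_iu_i(y_i)$ for every threat.

Choose a feasible $x$ with total utility at least $W-n(\delta-\delta_0)$. Define $t$ so that $a=b^*-t\mathbf 1$ satisfies $\sum_ia_i=\sum_iu_i(x_i)$. Then $t\le\delta$, so $(x,a)\in C_\delta^T(\mathcal E)$. ∎

**Remark 3.1.** For $\varepsilon=0$, raising $b$ until (3.6) is an equality gives a pair in $\mathcal X^c$ that none of the given threats blocks. A finite subcover argument then yields Theorem 3.2 of Song et al. (2026).

For the matching lower bound, all agents must suffer their worst losses at once, and only $n$ threats are used to expose them.

**Theorem 3.5.** *Let $n\ge2$, $1\le\ell<\infty$, $\varepsilon>0$ and $0\le\delta<\varepsilon\tau(n,\ell)$. There is a classical economy with $n$ agents, $\ell$ commodities and $\varepsilon$-concave utilities such that $C_\delta^T(\mathcal E)=\emptyset$.*

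*Proof.* Assume $\varepsilon=1$, and let $(k_i)$ attain the maximum in (3.5). On $\Delta_{k_i}$, put
$$E_i(q)=\min_{\kappa\in\mathcal K_{k_i}}\kappa\cdot q .$$
By Lemma 2.2, $E_i$ vanishes at the vertices, $-E_i$ is $1$-concave, and $E_i\ge h(k_i)$ at the barycenter. Each $E_i$ is $M$-Lipschitz for $\|\cdot\|_1$, where $M=d(n)+1$.

*Step 1: the participation rates.* Choose surjections $g_i:\{1,\dots,n\}\to\{1,\dots,k_i\}$. Define $n\times n$ matrices by
$$A^0_{is}=\frac1{k_i\,|g_i^{-1}(g_i(s))|},\qquad A=(1-\eta)A^0+\eta I .$$
For $0<\eta<1$, the matrix $A$ is positive and $A\mathbf 1=\mathbf 1$. Its determinant is a polynomial in $\eta$ that equals $1$ at $\eta=1$. Hence $A$ is invertible for all small $\eta>0$.

Define linear maps $G_i:\mathbb R^n\to\mathbb R^{k_i}$ by $G_ie_s=A_{is}e_{g_i(s)}$. As $\eta\to0$, the point $\bar q_i=G_i\mathbf 1\in\Delta_{k_i}$ tends to the barycenter. Fix $\eta$ so that $A$ is invertible and
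$$\sum_iE_i(\bar q_i)>n\delta.\tag{3.7}$$

*Step 2: the commodities and utilities.* For $p=(p_i)\in\prod_i\mathbb R^{k_i}$, let $\sigma(p)\in\mathbb R^n$ list the coordinate sums of the blocks $p_i$. The space $H=\ker\sigma$ has dimension $\sum_i(k_i-1)\le\ell$. So there is a linear map $J:H\to\mathbb R^\ell$ with $\|Jv\|_1\ge M\|v\|_1$ for all $v\in H$.

For every $\lambda\in\mathbb R^n$, the coordinates of $G_i\lambda$ sum to $(A\lambda)_i$. Therefore
$$\Phi(p)=J\Big(\big(p_i-G_iA^{-1}\sigma(p)\big)_{i\in N}\Big)$$
is a well-defined linear map. Write $\Phi(p)=\sum_i\Phi_ip_i$, and set
$$f_i(z)=2\,\mathbf 1\cdot z+\max_{q\in\Delta_{k_i}}\big\{-E_i(q)-\|z-\Phi_iq\|_1\big\}.$$
Mixing maximizers shows that $f_i$ is $1$-concave. The maximum is $1$-Lipschitz in $z$, so $f_i$ is continuous and strictly increasing. Choose $w_i\gg0$ so that $w_i+\Phi_ie_r\ge0$ for all $r$.

*Step 3: feasible utility.* Let $\sum_iz_i=0$, and let $q_i$ attain the maximum in $f_i(z_i)$. Since $\sigma(q)=\mathbf 1=A^{-1}\mathbf 1$, we have $\Phi(q)=J(q-\bar q)$. The triangle inequality, the choice of $J$ and (3.7) give
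$$\sum_if_i(z_i)\le-\sum_iE_i(q_i)-M\sum_i\|q_i-\bar q_i\|_1\le-\sum_iE_i(\bar q_i)<-n\delta.\tag{3.8}$$

*Step 4: the threats.* Fix $s\in\{1,\dots,n\}$, and put $z_i^s=\Phi_ie_{g_i(s)}$. The vector $p$ with blocks $p_i=G_ie_s$ has $\sigma(p)=Ae_s$, so
$$\sum_iA_{is}z_i^s=\Phi(p)=0 .$$
Thus the net trades $z^s_i$ form a threat with rates proportional to column $s$ of $A$. Moreover, $f_i(z_i^s)\ge2\,\mathbf 1\cdot z_i^s$, so $\sum_iA_{is}f_i(z_i^s)\ge0$.

Any $(x,a)\in C_\delta^T(\mathcal E)$ would therefore satisfy $\sum_iA_{is}(a_i+\delta)\ge0$ for every $s$. Summing over $s$ gives $\sum_ia_i\ge-n\delta$, which contradicts (3.8). ∎

We now turn to the necessity of concavity. Song et al. (2026) give an economy with nonconcave utilities and a nonempty TU-fuzzy core. The next theorem shows that, under its regularity assumptions, no nonconcave agent can guarantee non-emptiness, even with a single partner.

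**Theorem 3.6.** *Let $(X,w,u)$ be an agent with $X$ compact and convex, $w\in X$, and $u$ bounded and upper semi-continuous. The following are equivalent.*

*(i) The function $u$ is concave.*

*(ii) For every partner with a compact convex consumption set and a continuous concave utility, the two-agent economy has a nonempty TU-fuzzy core.*

*Every economy witnessing the failure of (ii) is locally TU-fuzzy-coalition stable.*

*Proof.* Theorem 3.4 shows that (i) implies (ii), and the last assertion is Proposition 2.1.

Suppose that $u$ is not concave. There is a subspace $P$ of dimension at most two such that $f(z)=u(w+z)$ is not concave on the compact convex set $Z=(X-w)\cap P$.

*Step 1: a sufficient configuration.* We shall find a possibly degenerate segment $Y=[y^1,y^2]\subset P$, an affine function $g$ on $Y$, a number $\sigma$, and scales $0\le s_1<1<s_2$ with $s_ry^r\in Z$, such that
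$$f(y)+g(y)<\sigma\quad(y\in Y\cap Z),\qquad f(s_ry^r)+s_rg(y^r)=\sigma\quad(r=1,2).\tag{3.9}$$

Given these data, fix a norm on $P$. Let the partner have endowment $0$ and, as consumption set, a closed ball of $P$ that is centered at $0$ and contains $Y$. Give him the continuous concave utility
$$u_2(-z)=\max_{y\in Y}\{g(y)-M\|z-y\|\}.$$
For large $M$, total feasible utility is less than $\sigma$. Otherwise, letting $M\to\infty$ and using compactness and upper semi-continuity would give $y\in Y\cap Z$ with $f(y)+g(y)\ge\sigma$.

On the other hand, the net trades $(s_ry^r,-y^r)$, with rates proportional to $(1,s_r)$, form a threat. A core payoff vector must therefore satisfy $a_1+s_ra_2\ge\sigma$ for $r=1,2$. Since $s_1<1<s_2$, this implies $a_1+a_2\ge\sigma$. So the TU-fuzzy core is empty, and it remains to arrange (3.9).

*Step 2: failure of concavity on a ray.* Suppose that $f$ is not concave on some ray from $0$. Then there are $y\ne0$, scales $0\le s_1<1<s_2$, and an affine function $s\mapsto\sigma-\gamma s$ that agrees with $f(sy)$ at $s_1$ and $s_2$ and exceeds it at $s=1$. Take $Y=\{y\}$ and $g=\gamma$.

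*Step 3: concavity on all rays.* Now suppose that $f$ is concave on every ray from $0$. For $\sigma>f(0)$, define on the convex cone $\mathbb R_+Z$ the positively homogeneous function
$$\varphi_\sigma(z)=\sup\Big\{\frac{f(tz)-\sigma}{t}:t>0,\ tz\in Z\Big\}.\tag{3.10}$$
We have $\varphi_\sigma(0)=0$. For $z\ne0$, the quotient is upper semi-continuous and tends to $-\infty$ as $t\to0$. Its maximizers therefore form a nonempty compact subset of $(0,\infty)$.

We claim that
$$f(z)=\inf_{\sigma>f(0)}\{\sigma+\varphi_\sigma(z)\}\qquad(z\in Z).$$
Taking $t=1$ gives "$\le$", and equality at $z=0$ is clear. For $z\ne0$, the upper semi-continuous concave function $t\mapsto f(tz)$ is the infimum of its affine majorants $\sigma+\gamma t$ with $\sigma>f(0)$. Each such majorant gives $\varphi_\sigma(z)\le\gamma$, which proves the claim.

Since $f$ is not concave, some $\varphi=\varphi_\sigma$ is not concave. Thus $\varphi(a+b)<\varphi(a)+\varphi(b)$ for some nonzero $a,b$ on distinct rays. We may arrange that
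$$\varphi(\alpha a+\beta b)<\alpha\varphi(a)+\beta\varphi(b)\quad\text{for all }\alpha,\beta>0.\tag{3.11}$$
If the rays are opposite, then $\varphi(a)+\varphi(-a)>0$, and (3.11) follows by homogeneity.

Otherwise, let $q$ be the linear functional that agrees with $\varphi$ at $a$ and $b$. The set $D=\{z\in Z:f(z)-q(z)\ge\sigma\}$ is compact and omits $0$. A point $y\in[a,b]$ satisfies $\varphi(y)\ge q(y)$ exactly when its ray meets $D$. These points therefore form a closed set, which contains the endpoints but not the midpoint. Replacing $a$ and $b$ by the nearest such points on either side of the midpoint gives (3.11).

Let $y^1$ be a positive multiple of $a$ so large that all its maximizers in (3.10) are below $1$. Let $y^2$ be a positive multiple of $b$ so small that all its maximizers are above $1$. Let $s_r$ be a maximizer for $y^r$, and let $g$ be affine on $Y=[y^1,y^2]$ with $g(y^r)=-\varphi(y^r)$.

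The equalities in (3.9) hold by construction. If $y\in Y\cap Z$ is not an endpoint of $Y$, then (3.11) gives
$$f(y)+g(y)\le\sigma+\varphi(y)+g(y)<\sigma .$$
At an endpoint lying in $Z$, we have $f(y)+g(y)<\sigma$ because $t=1$ is not a maximizer. This proves (3.9). ∎

**Remark 3.2.** Theorem 3.6 does not extend to all continuous utilities on unbounded sets. Take $X=\mathbb R^2_+$, $w=0$ and $u(x)=\max\{x_1,x_2\}$, with any partner as in (ii). Let $W$ be the maximal total utility. For a threat with $\pi_2>0$, the allocation $(\pi_1y_1/\pi_2,y_2)$ is feasible, so by homogeneity the value of the threat is at most $\pi_2W$. A threat with $\pi_2=0$ has value $0$. Hence $(0,W)$ is always a TU-fuzzy core payoff, although $u$ is not concave.

## 4 Concluding remarks

We have measured how far the convexity assumptions in the existence theorems of Song et al. (2026) can be relaxed.

First, in classical economies, an additive error $\varepsilon$ has a worst-case cost of exactly $\varepsilon\lceil\log_2\min\{n,\ell\}\rceil$ for the fuzzy core and $\varepsilon\tau(n,\ell)$ for the TU-fuzzy core. With two agents and at least two commodities, both thresholds equal $\varepsilon$.

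Second, for the exact cores, one concave partner detects the relevant failure of convexity. Under the hypotheses of Theorems 3.3 and 3.6, the limits are quasi-concavity of the radial utility and concavity, respectively.

Two points remain open. For utilities that are not monotone, Carathéodory's theorem gives Theorem 3.1 in $\mathbb R^\ell$ with $k=\min\{n,\ell+1\}$. This leaves a gap of $\varepsilon$ when $\ell<n$ is a power of two. We have also not determined how far quasi-concavity along rays can be weakened in Theorem 3.3(b).
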